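\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Convergence of Federated Learning with Adaptive Data Offloading:
A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When federated learning (FL) runs over a space-air-ground integrated network,
data offloading changes the local losses and the aggregation weights in every
round. Han, Fang, Hosseinalipour, Chiang, and Brinton proved a non-convex
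convergence bound for this setting by the usual route, which combines an
expected descent lemma with a lemma on the mean-square drift of the local
models. In this paper, we give a proof that needs no mean-square drift lemma.
We compare each local trajectory with the one obtained by freezing its gradient
at the start of the round while keeping its noise. One triangle inequality
controls the difference on every sample path, and the expectations that remain
follow from the Pythagorean theorem. The proof covers the whole learning rate
range of the original theorem under the same assumptions, and it reduces all
four coefficients in the bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning (FL) trains a shared model by alternating local stochastic
gradient steps with model averaging~\cite{mcmahan}. To bring FL to regions
without base stations, Han \emph{et al.}~\cite{han} proposed running it over a
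space-air-ground integrated network (SAGIN), where ground devices, air nodes,
and satellites exchange data samples before each round. Their main
theorem~\cite[Theorem~1]{han} bounds a weighted average of the expected squared
gradient norms of the global models. It allows non-convex losses, and it lets
the data partition, the learning rate, and the degree of heterogeneity vary
across rounds.

\subsection{Motivation and Key Questions}

Much of the work in proving a theorem of this type goes into the mean-square
distance between the local models and the global model. This distance depends
on the second moments of the stochastic gradients along the local trajectories,
which depend on the distance in turn. Closing the loop takes a chain of
quadratic inequalities interleaved with conditional expectations.

This raises two questions. First, can the theorem be proved without estimating
second moments along the local trajectories? Second, can this be done without
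shrinking the learning rate or enlarging the constants? We answer both in the
affirmative.

\subsection{Main Contributions}

We close the loop before taking any square or any expectation. At that stage it
is a linear inequality in a single number. The contributions are the following:
\begin{itemize}
\item \textbf{Simpler proof:} We derive the theorem from one deterministic
inequality (Lemma~\ref{lem:path}), which is valid for arbitrary gradient noise.
The drift analysis reduces to the one-line estimate~(\ref{eq:triangle}) and its
average. The only result we quote is the quadratic upper bound for smooth
functions.
\item \textbf{Full strength:} We keep the assumptions and the learning rate
condition of~\cite{han}. The coefficients $4$, $4$, $2H^2$, $4H^2$ in that bound
become $3$, $3$, $3(H-1)$, $2H^2$, where $H$ is the number of local steps.
\end{itemize}

\subsection{Related Works}

\textbf{Mean-square analyses of FL:} The shortest proofs we know for bounds of
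this kind pair a descent lemma with a mean-square drift lemma. One way to prove
the latter is to unroll a recursion obtained from Young's inequality with a
parameter tuned to $H$~\cite{scaffold,reddi,yang}. The other is to apply the
Cauchy--Schwarz inequality to the accumulated gradients, split their second
moments, and rearrange a double sum. This second route is taken by Wang
\emph{et al.}~\cite{fednova} and by~\cite{han}, which are the closest works to
ours. Recent analyses of other participation and noise models also rely on a
mean-square drift lemma~\cite[Lemma~D.10]{morishita},~\cite[Lemma~6]{abc}. From
this literature we retain the view of a round as one inexact gradient step, the
separation of the noise in the quadratic term, and the final telescoping sum. A
noise term that is linear in $H$ already appears in~\cite{fednova,yang}, so we
claim no new convergence rate.

\textbf{Pathwise analyses:} Bounding unsquared displacements by the triangle
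inequality is a classical device. It is used for incremental gradient
methods~\cite{bertsekas}, for example ordering~\cite{grab}, and for FL with
exact local gradients~\cite{adaptive}. In stochastic approximation, the iterates
in a time window are controlled pathwise by partial sums of the
noise~\cite{tadic,qiu}, and Qiu \emph{et al.}~\cite[Lemma~3.4]{qiu} obtain a
pathwise descent inequality for a single trajectory in this way. We borrow this
viewpoint. Their inequality involves the norm of the largest partial sum, which
in our scaling would cost a term of first order in the learning rate per round.
We instead keep the sign of the linear noise term, and we average over steps and
nodes rather than taking a maximum. These choices give the finite-time bound
of~\cite{han} with no Gr\"onwall lemma and no maximal inequality.

Section~\ref{sec:system} recalls the algorithm, and Section~\ref{sec:main}
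introduces the decomposition behind the proof. Section~\ref{sec:convergence}
states the theorem, Section~\ref{sec:conclusion} concludes, and the Appendix
contains the proof.

\section{Problem Setup}\label{sec:system}

Let $\cP$ be the finite set of computing nodes. In~\cite{han} it consists of the
ground devices, the air nodes, and the space layer. The last counts as one node,
because each satellite hands its model and data to its successor.

Round $r=0,\dots,R-1$ begins with data offloading. Afterwards, node $i$ holds a
fraction $\lambda_i^{(r)}\ge0$ of all samples, and its average loss on them is
$\ell_i^{(r+1)}$. Nodes without data are omitted. Offloading only relocates
samples, so the global loss $F$ satisfies
\begin{equation}\label{eq:global}
F=\sum_{i\in\cP}\lambda_i^{(r)}\ell_i^{(r+1)},\qquad
\sum_{i\in\cP}\lambda_i^{(r)}=1
\end{equation}
in every round. We need no other property of the offloading rule.

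Each node starts from $\bw_i^{(r,0)}=\bw^{(r)}$ and takes $H\ge1$ mini-batch
gradient steps with the common learning rate $\eta^{(r)}>0$. The resulting
models are then averaged:
\begin{align}
\bw_i^{(r,h+1)}&=\bw_i^{(r,h)}
 -\eta^{(r)}\tilde\nabla\ell_i^{(r+1)}(\bw_i^{(r,h)}),\label{eq:local}\\
\bw^{(r+1)}&=\sum_{i\in\cP}\lambda_i^{(r)}\bw_i^{(r,H)}.\label{eq:agg}
\end{align}
We write the mini-batch noise as
\[
\bxi_i^{(r,h)}=\tilde\nabla\ell_i^{(r+1)}(\bw_i^{(r,h)})
 -\nabla\ell_i^{(r+1)}(\bw_i^{(r,h)}).
\]
As in~\cite{han}, the initial model, the weights, and the learning rates are
treated as deterministic, and $F$ has a finite minimum value $F^*$.

\section{Methodology Overview}\label{sec:main}

\subsection{Freezing the Local Gradients}\label{subsec:freeze}

Fix a round $r$ and drop its index. Thus $\bw=\bw^{(r)}$, $\bw^+=\bw^{(r+1)}$,
and $\bw_{i,h}=\bw_i^{(r,h)}$, and we abbreviate $\bxi_{i,h}$, $\ell_i$,
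$\lambda_i$, and $\eta$ in the same way. Set $\gamma=\eta H$,
$\bg=\nabla F(\bw)$, and $\bg_i=\nabla\ell_i(\bw)$, so that
$\bg=\sum_i\lambda_i\bg_i$ by~(\ref{eq:global}). Define
\[
\bz_{i,h}=h\bg_i+\sum_{k<h}\bxi_{i,k},\qquad
\bd_{i,h}=\nabla\ell_i(\bw_{i,h})-\bg_i .
\]
Node $i$ would move by $-\eta\bz_{i,h}$ in $h$ steps if it saw the same noise
but its gradient stayed at $\bg_i$. The vector $\bd_{i,h}$ is the error made by
freezing the gradient.

A bar denotes the average over nodes and local steps,
\[
\overline{u}=\frac1H\sum_{h=0}^{H-1}\sum_{i\in\cP}\lambda_i u_{i,h}.
\]
Each mini-batch gradient equals $\bg_i+\bd_{i,h}+\bxi_{i,h}$, so
(\ref{eq:local}) and (\ref{eq:agg}) become
\begin{align}
\bw_{i,h}-\bw&=-\eta\Big(\bz_{i,h}+\sum_{k<h}\bd_{i,k}\Big),\label{eq:disp}\\
\bw^+-\bw&=-\gamma\big(\bg+\overline{\bd}+\overline{\bxi}\big).\label{eq:step}
\end{align}

\subsection{Removing the Mean-Square Drift Lemma}

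By~(\ref{eq:step}), a round is a noisy gradient step with error
$\overline{\bd}$. The proof in~\cite{han} controls this error through
$\sum_{h,i}\lambda_i\E\|\bw_{i,h}-\bw\|^2$. To bound that sum, it applies the
Cauchy--Schwarz inequality along each trajectory, separates mean and variance at
each local model, splits each local gradient into three terms, and evaluates a
double sum before rearranging.

We need none of these four steps. Smoothness and~(\ref{eq:disp}) bound
$\overline{\|\bd\|}$ by $\eta L\overline{\|\bz\|}$ plus half of itself, so the
rearrangement can be done at once. Only $\bz_{i,h}$ is left. It is a sum of
orthogonal random vectors, and its second moment can be read off directly.

\section{Convergence Analysis}\label{sec:convergence}

We work under the three assumptions of~\cite{han}.

\begin{assumption}\label{as:smooth}
For all $i$ and $r$, the gradient $\nabla\ell_i^{(r+1)}$ is $L$-Lipschitz.
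\end{assumption}

\begin{assumption}\label{as:noise}
Given the history before local step $h$ of round $r$, including the datasets of
that round, the vectors $\bxi_i^{(r,h)}$, $i\in\cP$, have mean zero, have second
moments at most $\sigma_g^2$, and are uncorrelated.
\end{assumption}

\begin{assumption}\label{as:het}
There are constants $c_r,\delta_r\ge0$ such that, for all $i$ and $r$,
\begin{multline*}
\E\big\|\nabla\ell_i^{(r+1)}(\bw^{(r)})-\nabla F(\bw^{(r)})\big\|^2\\
\le c_r\E\big\|\nabla F(\bw^{(r)})\big\|^2+\delta_r^2 .
\end{multline*}
\end{assumption}

\begin{remark}
In~\cite{han}, Assumption~\ref{as:het} is imposed at every $\bw$ and applied in
the form above. It is printed there with $F$ in place of $\nabla F$, a misprint
that Lemma~2 of that paper resolves. The absence of correlation between nodes,
which holds when they sample independently, is used tacitly in~\cite{han} in the
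bound on the term $\Psi_2$. The theorem is false without it. To see this, take
$32$ equally weighted nodes with loss $w^2/2$ that share one fresh random sign
as their noise in each round, and let $H=1$, $\eta^{(r)}=1/8$, $w^{(0)}=0$. Then
$\E|F'(w^{(r)})|^2\to1/15$, whereas the bound of~\cite{han} would be $3/64$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold, and let
\begin{equation}\label{eq:lr}
\eta^{(r)}\le\frac{1}{2\sqrt{1+c_r}\,HL}\quad\text{for all } r.
\end{equation}
Put $\Gamma_R=\sum_{r=0}^{R-1}\eta^{(r)}$ and
$\Lambda_r=\sum_{i\in\cP}(\lambda_i^{(r)})^2$. Then
\begin{align}
&\frac1{\Gamma_R}\sum_{r=0}^{R-1}\eta^{(r)}\E\big\|\nabla F(\bw^{(r)})\big\|^2
\nonumber\\
&\quad\le 3\,\frac{F(\bw^{(0)})-F^*}{H\Gamma_R}
 +\frac{3L\sigma_g^2}{\Gamma_R}\sum_{r=0}^{R-1}(\eta^{(r)})^2\Lambda_r
\nonumber\\
&\qquad+\frac{3(H-1)L^2\sigma_g^2}{\Gamma_R}\sum_{r=0}^{R-1}(\eta^{(r)})^3
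\nonumber\\
&\qquad+\frac{2H^2L^2}{\Gamma_R}\sum_{r=0}^{R-1}(\eta^{(r)})^3\delta_r^2 .
\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:theorem}.
\end{proof}

Theorem~1 of~\cite{han} is the same statement with the coefficients $3$, $3$,
$3(H-1)$, $2H^2$ replaced by $4$, $4$, $2H^2$, $4H^2$. It follows
from~(\ref{eq:main}), since every term is nonnegative and $3(H-1)\le2H^2$.
Offloading affects the guarantee only through $\Lambda_r$, $c_r$, and
$\delta_r$. If the $\delta_r$ are bounded, the right-hand side
of~(\ref{eq:main}) tends to zero whenever $\Gamma_R\to\infty$ and
$\Gamma_R^{-1}\sum_{r<R}(\eta^{(r)})^2\to0$.

\section{Conclusion and Future Directions}\label{sec:conclusion}

We proved the convergence theorem of~\cite{han}, with smaller constants, from
one deterministic inequality and the orthogonality of the noise. That inequality
assumes nothing about the noise. It may therefore also be a convenient starting
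point for high-probability bounds, and for the temporally correlated samples
that sensors in a SAGIN can produce.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

We use the notation of Section~\ref{subsec:freeze}. By~(\ref{eq:global}) and
Assumption~\ref{as:smooth}, $\nabla F$ is $L$-Lipschitz.
Hence~\cite[Lemma~1.2.3]{nesterov}, for every $\bv$,
\begin{equation}\label{eq:smooth}
F(\bv)\le F(\bw)+\langle\bg,\bv-\bw\rangle+\tfrac L2\|\bv-\bw\|^2 .
\end{equation}
Condition~(\ref{eq:lr}) says that $(1+c_r)\gamma^2L^2\le\frac14$. In particular,
the following lemma, proved in Appendix~\ref{app:lemma}, applies.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{as:smooth} hold and let $\gamma L\le\frac12$. Then, for
arbitrary noise vectors $\bxi_{i,h}$,
\begin{align}
\frac{F(\bw^+)-F(\bw)}{\gamma}\le{}&-\tfrac12\|\bg\|^2
 -\langle\bg,\overline{\bxi}\rangle+\gamma L\|\overline{\bxi}\|^2\nonumber\\
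&+2\eta^2L^2\,\overline{\|\bz\|^2}.\label{eq:path}
\end{align}
\end{lemma}

It remains to take expectations.\footnote{All of them are finite, by induction
on $r$. Choosing $\bv=\bw-\bg/L$ in~(\ref{eq:smooth}) gives
$\|\bg\|^2\le2L(F(\bw)-F^*)$. So if $\E F(\bw)<\infty$, then
Assumptions~\ref{as:noise} and~\ref{as:het} make the right-hand side
of~(\ref{eq:path}) integrable, and $\E F(\bw^+)<\infty$.}
By Assumption~\ref{as:noise} and the tower property, the $\bxi_{i,h}$ are
orthogonal in mean square to one another, to $\bg$, and to every $\bg_j$.
Therefore $\E\langle\bg,\overline{\bxi}\rangle=0$, and
\[
\E\|\overline{\bxi}\|^2\le\frac{\Lambda_r\sigma_g^2}{H},\qquad
\E\|\bz_{i,h}\|^2\le h^2\E\|\bg_i\|^2+h\sigma_g^2 .
\]
Since $\bg=\sum_i\lambda_i\bg_i$, Assumption~\ref{as:het} gives
\begin{align*}
\sum_i\lambda_i\E\|\bg_i\|^2
&=\E\|\bg\|^2+\sum_i\lambda_i\E\|\bg_i-\bg\|^2\\
&\le(1+c_r)\E\|\bg\|^2+\delta_r^2 .
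\end{align*}
Over $h=0,\dots,H-1$, the mean of $h$ is $(H-1)/2$ and the mean of $h^2$ is at
most $H^2/3$. As $(1+c_r)\gamma^2L^2\le\frac14$, the last term
of~(\ref{eq:path}) thus has expectation at most
\[
\tfrac16\E\|\bg\|^2+\eta^2L^2\big((H-1)\sigma_g^2+\tfrac23H^2\delta_r^2\big).
\]
Taking the expectation of~(\ref{eq:path}), using $\frac12-\frac16=\frac13$, and
multiplying by $3\eta$, we get
\begin{align*}
\eta\,\E\|\bg\|^2\le{}&\frac3H\,\E\big[F(\bw)-F(\bw^+)\big]
 +3L\eta^2\Lambda_r\sigma_g^2\\
&+\eta^3L^2\big(3(H-1)\sigma_g^2+2H^2\delta_r^2\big).
\end{align*}
Sum over $r$, use $F(\bw^{(R)})\ge F^*$, and divide by $\Gamma_R$ to
obtain~(\ref{eq:main}).\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:lemma}

Assumption~\ref{as:smooth} gives $\|\bd_{i,h}\|\le L\|\bw_{i,h}-\bw\|$.
By~(\ref{eq:disp}), the triangle inequality, and $\eta L\le\frac1{2H}$,
\begin{equation}\label{eq:triangle}
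\|\bd_{i,h}\|\le\eta L\|\bz_{i,h}\|+\frac1{2H}\sum_{k=0}^{H-1}\|\bd_{i,k}\| .
\end{equation}
Averaging over $i$ and $h$ yields
$\overline{\|\bd\|}\le\eta L\overline{\|\bz\|}+\frac12\overline{\|\bd\|}$, and so
\begin{equation}\label{eq:error}
\|\overline{\bd}\|\le\overline{\|\bd\|}\le2\eta L\,\overline{\|\bz\|}.
\end{equation}
Now substitute~(\ref{eq:step}) into~(\ref{eq:smooth}). Using
$\frac12\|\mathbf a+\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2$ and
$\gamma L\le\frac12$, we obtain
\begin{align*}
&\frac{F(\bw^+)-F(\bw)}{\gamma}\\
&\quad\le-\langle\bg,\bg+\overline{\bd}+\overline{\bxi}\rangle
 +\tfrac12\|\bg+\overline{\bd}\|^2+\gamma L\|\overline{\bxi}\|^2\\
&\quad=-\tfrac12\|\bg\|^2-\langle\bg,\overline{\bxi}\rangle
 +\gamma L\|\overline{\bxi}\|^2+\tfrac12\|\overline{\bd}\|^2 .
\end{align*}
By~(\ref{eq:error}) and Jensen's inequality, the last term is at most
$2\eta^2L^2\overline{\|\bz\|^2}$.\hfill$\square$

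\end{document}
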